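\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\begin{document}

\title{Dominated Convergence Applied to Clustering Wide-sense Stationary Ergodic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the offline and online consistency theorems of Peng, Rao and Zhao for covariance-based clustering, in corrected form. It rests on a counting inequality and dominated convergence. A correction is unavoidable: we show that both theorems, read literally, are false. For the original algorithms, we prove the offline theorem whenever the weights make the dissimilarity measure finite on the whole class of processes, and the online theorem under a further domination condition. Neither condition can be omitted. If each term of the dissimilarity measure is capped at $1$, the same proof gives both theorems for all wide-sense stationary ergodic processes and all summable weights.

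\begin{flushleft}
\textbf{MSC (2010): } 62H30 $\cdot$ 60G10 $\cdot$ 62M10
\end{flushleft}
\end{abstract}

\section{Introduction}
Cluster analysis of stochastic processes has an advantage over that of random vectors: under ergodicity, one long path reveals features of the process behind it. One can therefore ask an algorithm to find the correct groups exactly, once the paths are long enough. \citet{PRZ} posed this problem with the mean and the auto-covariance function as the features, for the following class of processes.

\begin{definition}[Wide-sense stationary ergodic process]
\label{process}
A square-integrable real process $X=\{X_u\}_{u\in\mathbb N}$ is wide-sense stationary ergodic if $\mu=\mathbb E X_u$ and $\gamma(\tau)=\mathbb Cov(X_u,X_{u+\tau})$ do not depend on $u$ and, for every $\tau\ge0$, almost surely
$$
\frac1n\sum_{u=1}^nX_u\to\mu,\qquad \frac1n\sum_{u=1}^n(X_u-\mu)(X_{u+\tau}-\mu)\to\gamma(\tau).
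$$
\end{definition}
For a continuous-time process, the definition is applied to the observed sequence. The data are initial segments $\mathbf x_i=(X^{(i)}_1,\ldots,X^{(i)}_{n_i})$ of such processes, which may depend on one another in any way.

\begin{definition}[Ground-truth]
Two indexes are equivalent if their processes have the same $\mu$ and $\gamma$. The ground-truth is the partition $G=\{G_1,\ldots,G_\kappa\}$ into equivalence classes. We number the classes so that their least elements satisfy $s_1<\cdots<s_\kappa$. Throughout, $\kappa\ge2$ is finite and known.
\end{definition}

The main result of \citet[Theorems 2.1 and 2.2]{PRZ} asserts that two algorithms, one offline and one online, eventually recover $G$ with probability $1$. Both use a dissimilarity measure $d^*$ whose weights $w_j$ are only required to make $d^*$ finite. Our results compare with that assertion as follows.
\begin{description}
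\item[\textbf{Offline theorem.}] If $d^*$ is required to be finite on the whole class of Definition \ref{process}, we prove the theorem as stated. If it is required to be finite only for the processes being clustered, the theorem is false, even for the recommended weights $w_j=1/(j(j+1))$ (Proposition \ref{ex:offline}).
\item[\textbf{Online theorem.}] As stated it is false for every admissible choice of weights (Propositions \ref{ex:offline} and \ref{ex:online}). We prove it under an added condition (B), which limits the influence of late paths.
\item[\textbf{Both theorems, after capping.}] If every term of $d^*$ and of its estimator is capped at $1$, both conclusions hold in their full stated generality, for any summable weights.
\end{description}
A single argument gives all the positive statements: Lemma \ref{lemma}, followed by Theorems \ref{thm:offline} and \ref{thm:online}. Section \ref{sec:examples} serves only to show that the corrections are necessary.

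\subsection{Preliminary Results: Earlier Consistency Proofs}
The notions of consistency come from the strict-sense theory of \citet{Ryabko} and \citet{K12,K16}.

\begin{definition}[Strong asymptotic consistency]\leavevmode
\begin{description}
\item[\textbf{Offline setting:}] There are $N$ paths. An algorithm is strongly asymptotically consistent if, almost surely, it returns $G$ whenever $\min_i n_i$ is large enough.
\item[\textbf{Online setting:}] At time $t$ there are $N(t)$ paths $\mathbf x_i^t$, where $N(t)$ is non-decreasing with limit $N_\infty\le\infty$ and each length $n_i(t)$ tends to infinity. The requirement is that for every finite $N\le N_\infty$, almost surely, the output agrees with $G$ on $\{1,\ldots,N\}$ for all large $t$.
\end{description}
\end{definition}

\citet[Theorem 1]{Ryabko} showed that farthest-point clustering succeeds once all distances within classes are smaller than all distances between classes. We use his argument for Theorem \ref{thm:offline}, so our contribution to the offline case is Lemma \ref{lemma}.

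The online algorithm goes back to \citet{K12,K16}. So do the two observations on a fixed batch of paths that appear in our proof of Theorem \ref{thm:online}. \citet{PRZ}, following \citet[Theorem 12]{K16}, combine these observations through some twenty numbered formulas. They introduce a dissimilarity between a path and a process, bound a normalizing factor from below, split a sum into three ranges, and apply the triangle inequality repeatedly. The review \citet{Review} refers back to these proofs and keeps the triangle inequality as a hypothesis. We compute the limit of the score that the algorithm minimizes, which removes all of these steps. We know of no earlier proof of this form, and of no earlier correction of the two theorems.

\subsection{Statistical Setting: Covariance-based Dissimilarity Measures}
Fix positive weights with $\sum_jw_j<\infty$ and integers $m_n\le n$ tending to infinity. For a vector $v$ and a matrix $A$, put $\|(v,A)\|:=|v|+\|A\|_F$, the sum of the Euclidean and Frobenius norms.

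Given $m$, call $v_u:=(X_u,\ldots,X_{u+m-1})^T$ a \emph{window} of $X$, and set $V_m(X):=(\mathbb Ev_1,\mathbb Cov(v_1))$. For $l\le n-m+1$, the segment $X_l,\ldots,X_n$ contains $q:=n-m-l+2$ windows. Their empirical mean and covariance form the pair $\widehat V^n_{m,l}(X):=(\mu^*,\nu^*)$, where
$$
\mu^*:=\frac1q\sum_{u=l}^{n-m+1}v_u,\qquad
\nu^*:=\frac1q\sum_{u=l}^{n-m+1}(v_u-\mu^*)(v_u-\mu^*)^T.
$$

\begin{definition}[Dissimilarity measure and its estimator]
Let $a\in\{1,\infty\}$. For processes $X,Y$ with paths $\mathbf x,\mathbf y$, the shorter of which has length $n$, define
\begin{align}
d_a(X,Y)&:=\sum_{m,l=1}^\infty w_mw_l\min\big\{a,\|V_m(X)-V_m(Y)\|\big\},\label{d}\\
\widehat d_a(\mathbf x,\mathbf y)&:=\sum_{m=1}^{m_n}\sum_{l=1}^{n-m+1}w_mw_l\min\big\{a,\|\widehat V^n_{m,l}(X)-\widehat V^n_{m,l}(Y)\|\big\}.\label{dhat}
\end{align}
\end{definition}
For $a=\infty$ these are exactly the measures $d^*$ and $\widehat{d^*}$ of \citet{PRZ}. The cap $a=1$ is the usual device for metrizing a countable product. In both cases $d_a(X,Y)=0$ if and only if $X$ and $Y$ have the same mean and auto-covariance function. When $a=\infty$ we will need
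\begin{equation}
\sum_{j=1}^\infty jw_j<\infty.\tag{W}
\end{equation}
Write $Q_n(X):=n^{-1}\sum_{u=1}^nX_u^2$.

\begin{lemma}
\label{lemma}
Every real sequence $X$ satisfies
\begin{equation}
\label{count}
\|\widehat V^n_{m,l}(X)\|\le1+(2m+l)\,Q_n(X).
\end{equation}
If $a=1$ or {\rm(W)} holds, then for wide-sense stationary ergodic $X,Y$, almost surely $\widehat d_a(\mathbf x,\mathbf y)\to d_a(X,Y)<\infty$ as $n\to\infty$.
\end{lemma}
\begin{proof}
We have $|\mu^*|\le1+|\mu^*|^2$ and
$$
\|\nu^*\|_F\le \frac1q\sum_u|v_u-\mu^*|^2=\frac1q\sum_u|v_u|^2-|\mu^*|^2.
$$
Each observation lies in at most $\min\{m,q\}$ of the $q$ windows, and $n\le q+m+l$. Hence
$$
\|\widehat V^n_{m,l}(X)\|\le1+\frac1q\sum_u|v_u|^2\le1+\frac{\min\{m,q\}}q\,(q+m+l)\,Q_n(X),
$$
which gives (\ref{count}).

By Definition \ref{process}, almost surely each term of (\ref{dhat}) tends to the corresponding term of (\ref{d}), and $Q:=\sup_n(Q_n(X)+Q_n(Y))$ is finite. By (\ref{count}) the $(m,l)$ term is at most $w_mw_l\min\{a,2+(2m+l)Q\}$, which is summable under either hypothesis. Dominated convergence finishes the proof.
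\end{proof}

\begin{remark}
Condition (W) says precisely that $d^*$ is finite on the class of Definition \ref{process}. Lemma \ref{lemma} gives one direction. For the other, take $X_u=(-1)^u\xi$ with $\xi$ a fair random sign. This process is in the class, and $\|V_m(X)\|=m$, so $d^*(X,0)=\sum_lw_l\sum_mmw_m$.
\end{remark}

\section{Asymptotically Consistent Clustering Algorithms}
\subsection{Offline and Online Algorithms}
We recall the algorithms of \citet{PRZ}. Write $D(i,i'):=\widehat d_a(\mathbf x_i,\mathbf x_{i'})$, with a subscript $t$ in the online setting, and $d(i,i'):=d_a(X^{(i)},X^{(i')})$. Ties are broken arbitrarily.

\begin{description}
\item[\textbf{Algorithm 1 (offline).}] Choose $c_1<c_2$ maximizing $D(c_1,c_2)$. For $k=3,\ldots,\kappa$, choose $c_k$ maximizing $\min_{h<k}D(c_k,c_h)$. Start from the clusters $C_k=\{c_k\}$. For $i=1,\ldots,N$ in turn, add $i$ to the cluster minimizing $\min_{i'\in C_k}D(i,i')$. (Minimizing $D(i,c_k)$ instead changes nothing below.)

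\item[\textbf{Algorithm 2 (online).}] Fix positive summable weights $\beta_j$, for instance $\beta_j=w_j$. At time $t$, for each $j=\kappa,\ldots,N(t)$, run Algorithm 1 on the first $j$ paths. Let $c^j_1\le\cdots\le c^j_\kappa$ be the least elements of the resulting clusters, and put $\gamma_j^t:=\min_{k\ne k'}D_t(c_k^j,c_{k'}^j)$. Give each path $i$ the label $k$ that minimizes the score
\begin{equation}
\label{score}
F_t(i,k):=\sum_{j=\kappa}^{N(t)}\beta_j\,\gamma_j^t\,D_t(i,c_k^j).
\end{equation}
\end{description}
The original divides all scores by $\sum_j\beta_j\gamma_j^t$, which does not affect the minimizer.

\subsection{Consistency of the Algorithms}
\begin{theorem}
\label{thm:offline}
If $a=1$ or {\rm(W)} holds, then Algorithm 1 is strongly asymptotically consistent for all wide-sense stationary ergodic processes.
\end{theorem}
\begin{proof}
There are finitely many pairs of paths. By Lemma \ref{lemma}, almost surely, once all paths are long enough,
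\begin{equation}
\label{sep}
\text{every value of $D$ within a class is below every value between classes.}
\end{equation}
Then $c_1$ and $c_2$ lie in different classes, and each later center comes from a class that has no center yet. So every class receives exactly one center. By (\ref{sep}) and induction on $i$, each path joins the cluster of the center of its own class.
\end{proof}

For the online setting put $\Delta_j:=\sup\{D_t(i,i'):\ i,i'\le j,\ N(t)\ge j\}$, and consider the condition
\begin{equation}
\sum_{j=\kappa}^{N_\infty}\beta_j\Delta_j^2<\infty\quad\text{almost surely}.\tag{B}
\end{equation}
It holds automatically when $a=1$, because then $\Delta_j\le(\sum_mw_m)^2$.

\begin{theorem}
\label{thm:online}
Let the processes be wide-sense stationary ergodic. If $a=1$, or if {\rm(W)} and {\rm(B)} hold, then Algorithm 2 is strongly asymptotically consistent.
\end{theorem}
\begin{proof}
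Work on the almost sure event on which (B) holds and $D_t(i,i')\to d(i,i')$ for all $i,i'$. Fix $j$ and let $t\to\infty$.
\begin{itemize}
\item If $j<s_\kappa$, the first $j$ paths meet fewer than $\kappa$ classes. At every time two of the $c_k^j$ share a class, so $\gamma_j^t\to0$.
\item If $j\ge s_\kappa$, Theorem \ref{thm:offline} gives $c_k^j=s_k$ for all $k$ and all large $t$. So $\gamma_j^t\to\delta:=\min_{k\neq k'}d(s_k,s_{k'})>0$.
\end{itemize}
For $j\ge i$, the $j$th term of (\ref{score}) is at most $\beta_j\Delta_j^2$. By dominated convergence,
\begin{equation}
\label{limit}
F_t(i,k)\longrightarrow\Big(\delta\sum_{j=s_\kappa}^{N_\infty}\beta_j\Big)\,d(i,s_k).
\end{equation}
This limit is zero if $i\in G_k$ and positive otherwise. Hence each path has its correct label from some time on.
\end{proof}

\begin{remark}[When (B) holds without a cap]
Let $a=\infty$ and assume (W). By (\ref{count}), there is a constant $C$ depending only on the weights such that
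$$
\Delta_j\le C\Big(1+\max_{i\le j}\sup_nQ_n(X^{(i)})\Big).
$$
So (B) holds for every summable $\beta$ if $N_\infty<\infty$, or if the processes are uniformly bounded.

It also holds if $\beta_j=O(j^{-4})$ and each process is in addition strictly stationary, for example Gaussian. In that case the maximal ergodic inequality gives $\mathbb P(\sup_nQ_n(X)>\lambda)\le\mathbb EX_1^2/\lambda$. Since $\mathbb E(X_1^{(i)})^2$ takes at most $\kappa$ values, the Borel--Cantelli lemma gives $\Delta_j=O(j^{5/4})$ almost surely.
\end{remark}

\section{White Noises and Necessity of the Corrections}
\label{sec:examples}
Two limit passages in \citet{PRZ} lack a dominating bound. In the proof of their Lemma 1.8, an estimate obtained on a fixed finite set $S_1(J)$ of pairs $(m,l)$ is applied on the growing set $S_1(n)$. In the proof of their Theorem 2.2, $\varepsilon$ is fixed before $t\to\infty$, but it is multiplied by $B(N(t))M(N(t))$, which may be unbounded. We show that the statements themselves fail at these two places.

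In this section $a=\infty$, $\kappa=2$, and all paths present at time $t$ have length $t$, so that $D_t$ is a pseudometric. We take $X^{(1)}=0$ and let $X^{(2)}$ consist of independent fair signs. Every later process will also be a \emph{white noise}: centered, uncorrelated and of variance $1$. Thus $G_1=\{1\}$, and it is an error to group paths $1$ and $2$. Put $r_i=r_i(t):=D_t(1,i)$.

\begin{lemma}
\label{outlier}
Suppose that for some $3\le j\le N(t)$,
\begin{equation}
\label{far}
r_j>3\max_{i<j}r_i\qquad\text{and}\qquad\beta_j(r_j-r_2)^2>r_2^2\sum_h\beta_h.
\end{equation}
Then paths $1$ and $2$ are grouped together by Algorithm 1 run on the first $j$ paths, and by Algorithm 2 at time $t$.
\end{lemma}
\begin{proof}
Let $\rho=\max_{i<j}r_i$. The first $j-1$ paths are within $2\rho$ of each other, and farther than $2\rho$ from path $j$. So the partition $\{1,\ldots,j-1\},\{j\}$ satisfies (\ref{sep}), Algorithm 1 returns it, and $\gamma_j^t=r_j$.

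For every $h$ we have $c_1^h=1$ and $\gamma_h^t=D_t(1,c_2^h)$, hence $D_t(2,c_2^h)\ge\gamma_h^t-r_2$. Therefore $F_t(1,1)=0<F_t(1,2)$, and
$$
F_t(2,2)-F_t(2,1)\ge\sum_{h=2}^{N(t)}\beta_h\big((\gamma_h^t-r_2)^2-r_2^2\big)>0.
$$
Both paths receive the label $1$.
\end{proof}

\subsection{Offline Dataset: Failure without (W)}
If two processes differ in their means or at some lag, then $\|V_m(X)-V_m(Y)\|\ge c\sqrt m$ for some $c>0$ and all large $m$. So any usable weights satisfy $\sum_m\sqrt m\,w_m<\infty$. This condition already makes $d^*$ finite between $0$ and a white noise.

\begin{proposition}
\label{ex:offline}
Assume $\sum_m\sqrt m\,w_m<\infty=\sum_mmw_m$ and $m_n=o(n)$; for example, $w_j=1/(j(j+1))$ and $m_n=\lfloor\log n\rfloor$. There is a bounded wide-sense stationary ergodic white noise $X^{(3)}$ such that, almost surely, both algorithms misclassify the three paths at infinitely many times.
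\end{proposition}
\begin{proof}
Put $H_n:=\sum_{m\le m_n}mw_m$, which tends to infinity. We first bound $r_2$. For independent signs, write $\nu^*=M-\mu^*\mu^{*T}$ with $M=q^{-1}\sum_uv_uv_u^T$. The diagonal entries of $M$ equal $1$. Its other entries, and the coordinates of $\mu^*$, are averages of $q$ orthonormal variables. Hence $\mathbb E\|\widehat V^n_{m,l}(X^{(2)})\|\le\sqrt m+3m/\sqrt q$, and
$$
\mathbb Er_2(n)\le O(1)+3H_n\sum_l\frac{w_l}{\sqrt{\max\{1,n-m_n-l\}}}=o(H_n).
$$
Set $n_1=1$. For $k\ge2$, choose a multiple $n_k$ of $k$ such that
$$
n_k\ge kn_{k-1},\qquad 1\le m_{n_k}\le \frac{n_k}{2k},\qquad\mathbb Er_2(n_k)\le \frac{H_{n_k}}{k^3}.
$$
Then $\sum_kk\,r_2(n_k)/H_{n_k}$ has finite expectation, so almost surely
\begin{equation}
\label{r2}
r_2(n_k)=o(H_{n_k}/k).
\end{equation}

Let $B_k$ be the set of integers in $(n_k-n_k/k,n_k]$. These blocks are disjoint. Their union has density zero, because $B_2,\ldots,B_k$ contain at most $2n_k/k$ points and $B_k$ starts after $n_k/2$. Let $U$ be uniform on $(0,2\pi)$. On the blocks, let $X_u^{(3)}=\sqrt2\cos(uU)$; this is the classical white noise of Example 1 in \citet{PRZ}. Elsewhere use independent fair signs, independent of $U$. Then $X^{(3)}$ is a bounded white noise. It satisfies Definition \ref{process}, since it agrees with a sequence of independent signs outside a set of density zero.

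Fix $U\ne\pi$. Sums of $\cos(uU)$ and of $\cos(2uU)$ over intervals of integers are then uniformly bounded. So the empirical variance of $\sqrt2\cos(uU)$ is at least $1/2$ on every sufficiently long interval.

Take $n=n_k$, $l=1$ and $m\le m_n$. The block $B_k$ contains $L\ge n_k/(2k)$ windows, and this lower bound tends to infinity with $k$. These windows lie in a two-dimensional subspace, by the addition formula for the cosine. Their contribution $P$ to the sum defining $\nu^*$ therefore has rank at most $3$. For large $k$, each diagonal entry of $P$ is at least $L/(2q)\ge1/(4k)$. Since $P$ and $\nu^*-P$ are positive semidefinite,
$$
\|\nu^*\|_F\ge\lambda_{\max}(P)\ge\frac{\operatorname{tr}P}3\ge\frac m{12k}.
$$
Summing over $m$ gives $r_3(n_k)\ge w_1H_{n_k}/(12k)$. By (\ref{r2}), condition (\ref{far}) holds with $j=3$ at $t=n_k$ for all large $k$, and Lemma \ref{outlier} applies.
\end{proof}

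\subsection{Online Dataset: Failure without (B)}
\begin{proposition}
\label{ex:online}
Assume {\rm(W)}. Fix any positive summable weights $\beta_j$ and any non-decreasing $N(t)\to\infty$. There are independent wide-sense stationary ergodic white noises $X^{(3)},X^{(4)},\ldots$ such that, almost surely, Algorithm 2 groups paths $1$ and $2$ at infinitely many times.
\end{proposition}
\begin{proof}
Let $K:=\sum_{m,l}w_mw_l(1+4m+2l)<\infty$. By (\ref{count}), $r_i(t)\le K$ whenever $Q_t(X^{(i)})\le2$. We construct the processes inductively. Each will be bounded by a constant, and will have modulus $1$ after a deterministic time.

Given $j\ge3$, choose an integer $R\ge4$ so large that $\lambda:=w_1^2\sqrt R/2$ satisfies
$$
\lambda>3K\qquad\text{and}\qquad\beta_j(\lambda-K)^2>K^2\sum_h\beta_h.
$$
Choose a deterministic integer $T\ge j$ such that, for all $t\ge T$, we have $N(t)\ge j$, $m_t\ge1$ and $Q_t(X^{(i)})\le2$ for every $i<j$. Take $U$ uniform on $\{1,\ldots,R\}$ and fair signs $\xi_u$, all independent of each other and of the earlier processes. Define
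$$
X_u^{(j)}:=\begin{cases}
\sqrt R\,\xi_u&\text{if }2^{U-1}T<u\le2^UT,\\
0&\text{for the other }u\in(T,2^RT],\\
\xi_u&\text{if }u\notin(T,2^RT].
\end{cases}
$$
Each $u\in(T,2^RT]$ falls in the first case with probability $1/R$, so $X^{(j)}$ is a white noise. It eventually equals $\xi$, so it satisfies Definition \ref{process}.

Consider the time $t=2^UT$ and the term $m=l=1$. Here $(\mu^*)^2+\nu^*=Q_t(X^{(j)})\ge R/2$. One of the two summands is at least $R/4$, so $|\mu^*|+\nu^*\ge\sqrt R/2$. Thus $r_j\ge\lambda$, while $r_i\le K$ for $i<j$, and (\ref{far}) holds. By Lemma \ref{outlier}, for every $j\ge3$ an error occurs at some time $t\ge j$.
\end{proof}

\section{Conclusion and Future Perspectives}
The consistency of covariance-based clustering comes down to two interchanges of a limit and a sum.
\begin{enumerate}
\item For the dissimilarity measure, the dominating bound is the window count (\ref{count}). The resulting condition (W) is necessary and sufficient for the offline theorem of \citet{PRZ}, among usable weights and for $m_n=o(n)$.
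\item For the online score, the dominating bound is (B), and the correct labels can be read off the limit (\ref{limit}).
\end{enumerate}
Capping the terms supplies both bounds, at the cost of one comparison per term and with no further assumption on the data.

We have not treated the case of unknown $\kappa$. It would also be useful to identify the processes for which the uncapped estimator remains consistent with the weights $1/(j(j+1))$. By Proposition \ref{ex:offline}, boundedness and summable auto-covariances are not enough.

\begin{thebibliography}{9}
\bibitem[Khaleghi et al.(2012)]{K12}
A. Khaleghi, D. Ryabko, J. Mary and P. Preux (2012). Online clustering of processes. \emph{Proceedings of AISTATS}, PMLR 22, 601--609.

\bibitem[Khaleghi et al.(2016)]{K16}
A. Khaleghi, D. Ryabko, J. Mary and P. Preux (2016). Consistent algorithms for clustering time series. \emph{Journal of Machine Learning Research} 17(3), 1--32.

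\bibitem[Peng et al.(2019a)]{PRZ}
Q. Peng, N. Rao and R. Zhao (2019a). Covariance-based dissimilarity measures applied to clustering wide-sense stationary ergodic processes. \emph{Machine Learning} 108, doi:10.1007/s10994-019-05818-x. Statements and numbering refer to arXiv:1801.09049.

\bibitem[Peng et al.(2019b)]{Review}
Q. Peng, N. Rao and R. Zhao (2019b). Some developments in clustering analysis on stochastic processes. arXiv:1908.01794.

\bibitem[Ryabko(2010)]{Ryabko}
D. Ryabko (2010). Clustering processes. arXiv:1005.0826.
\end{thebibliography}
\end{document}
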